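# Slope and Bias of Random ReLU-like Networks from One Scalar Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

At each input, a ReLU-like network acts as an affine map. The main theorem of Kumano, Kera, and Yamasaki states that, in a wide random network, the slope and bias of this map have independent Gaussian entries whose variances do not depend on the input. We give a short, self-contained proof that treats vanilla and residual networks together. We freeze the activation pattern, send a second signal through the network, and follow the first two moments of its squared length. One characteristic function then yields the Gaussianity, the independence, and the variances. No central limit theorem or covariance matrix is needed. The same computation gives an explicit error bound that does not depend on the input or on the input and output dimensions.

## 1 Introduction

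Mean field theory describes a random deep network through quantities that pass from one layer to the next [12]. To study adversarial training, Kumano, Kera, and Yamasaki [9] needed a description of the network as a whole. They wrote it as $f(x)=J(x)x+a(x)$ and based their analysis on one theorem [9, Thm. 4.1]: at large width, all entries of $J(x)$ and $a(x)$ are independent Gaussians, with explicit variances that do not involve $x$.

The theorem has two difficulties. The activation pattern depends on the weights that it multiplies, and the conclusion concerns the joint law of $K(d+1)$ variables, where $d$ and $K$ are the input and output dimensions. Existing approaches carry a matrix, or its covariances, through the layers. In this study, we show that one number is enough. Our results are as follows.

**A scalar proof.** We prove the whole theorem, for both architectures and every ReLU-like activation, from a recursion for one squared length (Thm. 4.1). Appx. A contains the entire proof. Beyond elementary probability, it uses only Lévy's continuity theorem.

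**An explicit meaning of large width.** The proof bounds the error in the characteristic function by a term of order depth over width. It therefore also applies when $d$, $K$, and the depth grow with the width. A total variation bound follows (Prop. 5.1).

**The exceptional input.** The statement in [9] allows every input, but it can fail at $x=0$ in a network without biases. We show that this is the only exception, and we determine the limit there as well (Prop. 5.2).

## 2 Related work

Here, we list the sources of the ideas that we use. Sec. 4.1 compares the proofs.

**Gaussian limits.** Given the hidden layers, the output of a Gaussian network is exactly Gaussian. This observation is standard [3, 13], and it is our last step. Yang [13] combines it with a master theorem for general architectures, and Kim and Yang [8] apply that framework to a multilayer perceptron and its Jacobian. Favaro et al. [3] obtain convergence rates for fully connected networks and their input derivatives. Özkan and Hirsch [11] compute the limiting covariances of values and gradients in vanilla ReLU networks with positive bias variance.

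**Lengths and sign symmetry.** The recursion for the squared length of the forward signal appears in Poole et al. [12]. Hanin and Rolnick [7] study its mean and variance at finite width. Hanin and Nica [6, Prop. 2] use sign changes to replace ReLU gates by independent Bernoulli variables, and our Lemma A.1 is a one-neuron form of that idea. For vanilla ReLU networks, the law of $\|J(x)\eta\|^2$ at a fixed vector $\eta$ is known; see [5, Prop. C.2] and its predecessors [1, 4]. This is the closest precedent for our Lemma A.3. Littwin et al. [10] give related moment bounds for weight gradients in residual networks.

We claim none of these ingredients as new. Our contribution is to reduce the full joint law of $J(x)$ and $a(x)$ to a single length computation.

## 3 Preliminaries

### 3.1 Setting

We use the model of [9], with width $N$ and depth $L$. For $u,v\in\mathbb R$, let $\phi'(z):=u$ if $z\ge0$ and $\phi'(z):=v$ if $z<0$. The activation is $\phi(z):=\phi'(z)z$, applied entrywise. All entries of the following parameters are independent centered Gaussians, where $1\le l\le L$ and $\sigma_w,\sigma_b\ge0$.

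| Parameter | $P^{\rm in}$ | $W^{(l)}$ | $b^{(l)}$ | $P^{(l)}$ | $P^{\rm out}$ |
|---|---|---|---|---|---|
| Size | $N\times d$ | $N\times N$ | $N$ | $N\times N$ | $K\times N$ |
| Variance | $1/d$ | $\sigma_w^2/N$ | $\sigma_b^2$ | $1/N$ | $1/N$ |

For a deterministic input $x\in\mathbb R^d$, set $x^{(0)}:=P^{\rm in}x$ and

$$
h^{(l)}:=W^{(l)}x^{(l-1)}+b^{(l)},\qquad
x^{(l)}:=\begin{cases}\phi(h^{(l)})&\text{(vanilla)},\\ x^{(l-1)}+P^{(l)}\phi(h^{(l)})&\text{(residual)}.\end{cases}
$$

The output is $f(x):=P^{\rm out}x^{(L)}$. We write

$$
\alpha:=\frac{u^2+v^2}{2},\qquad
\omega:=\begin{cases}\alpha\sigma_w^2&\text{(vanilla)},\\ 1+\alpha\sigma_w^2&\text{(residual)}.\end{cases}
$$

Norms and inner products are Euclidean for vectors and Frobenius for matrices.

### 3.2 Background

The *gates* of layer $l$ form the matrix $D^{(l)}:=\operatorname{diag}(\phi'(h^{(l)}))$. Each layer satisfies $x^{(l)}=A^{(l)}x^{(l-1)}+c^{(l)}$, where

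$$
(A^{(l)},c^{(l)}):=\begin{cases}(D^{(l)}W^{(l)},\ D^{(l)}b^{(l)})&\text{(vanilla)},\\ (I+P^{(l)}D^{(l)}W^{(l)},\ P^{(l)}D^{(l)}b^{(l)})&\text{(residual)}.\end{cases}
$$

Composing the layers gives $f(x)=J(x)x+a(x)$, with the slope and bias of [9]:

$$
J(x):=P^{\rm out}A^{(L)}\cdots A^{(1)}P^{\rm in},\qquad
a(x):=P^{\rm out}\sum_{l=1}^LA^{(L)}\cdots A^{(l+1)}c^{(l)}.\tag{1}
$$

## 4 Theoretical framework

### 4.1 What existing approaches require

**Entrywise induction.** The argument in [9, Appxs. E and F] propagates the Gaussianity and independence of whole matrices. It uses seven lemmas, a central limit theorem at each layer, a separate induction for each architecture, and a further calculation for the variances. Each inductive step also treats the limiting independence from the previous layer as exact.

**General limit theorems.** The approach of [8, 13] places the work in the master theorem for tensor programs. The approach of [3] uses fluctuation estimates for conditional covariances together with Stein's method.

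**Covariance propagation.** The most elementary earlier route known to us is the calculation in [11], which was made for another purpose. It follows three objects: the variance of a pre-activation, its covariance with the gradient, and the covariance matrix of the gradient. The first two have limits that depend on $x$. To reach the theorem, one would extend this calculation to shortcuts, general slopes, and zero bias variance, pass to the output, and cancel the dependence on $x$ through $a=f-Jx$.

### 4.2 Proposed framework

Keep the gates at the values produced by $x$. Feed the network another vector $\eta\in\mathbb R^d$, and multiply every bias by $t\in\mathbb R$. The resulting *probe* is $y^{(0)}:=P^{\rm in}\eta$ and

$$
z^{(l)}:=W^{(l)}y^{(l-1)}+t\,b^{(l)},\qquad
y^{(l)}:=\begin{cases}D^{(l)}z^{(l)}&\text{(vanilla)},\\ y^{(l-1)}+P^{(l)}D^{(l)}z^{(l)}&\text{(residual)}.\end{cases}
$$

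Since $y^{(l)}=A^{(l)}y^{(l-1)}+t\,c^{(l)}$, Eq. (1) gives

$$
P^{\rm out}y^{(L)}=J(x)\eta+t\,a(x).\tag{2}
$$

The only quantity that we follow is

$$
q_l=q_l(\eta,t):=\|y^{(l)}\|^2/N .
$$

Negating the weights and bias of a neuron exchanges its two slopes and leaves $(z_i^{(l)})^2$ unchanged. The moments of $q_l$ therefore do not depend on which input set the gates. Its first two moments give the following theorem.

**Theorem 4.1 (Joint law of the slope and bias).** *Consider a vanilla or residual network and any $x\in\mathbb R^d$, with $x\ne0$ if $\sigma_b=0$. Set*

$$
\sigma_J^2:=\frac{\omega^L}{d},\qquad
\sigma_a^2:=\alpha\sigma_b^2\sum_{k=1}^L\omega^{k-1},\qquad
\delta:=e^{(7L+2)/N}-1 .
$$

*As $N\to\infty$, the pair $(J(x),a(x))$ converges in distribution to a pair $(J^\ast,a^\ast)$ with the following properties.*

*(I) $J^\ast$ and $a^\ast$ are independent.*

*(II) The entries of $J^\ast$ are i.i.d. $\mathcal N(0,\sigma_J^2)$, and those of $a^\ast$ are i.i.d. $\mathcal N(0,\sigma_a^2)$.*

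*More precisely, for all $N,d,K,L\ge1$, $T\in\mathbb R^{K\times d}$, and $\mathbf t\in\mathbb R^K$,*

$$
\Bigl|\,\mathbb E\,e^{\mathrm i(\langle T,J(x)\rangle+\langle\mathbf t,a(x)\rangle)}-e^{-V/2}\Bigr|\le\frac{\delta V^2}{8},
\qquad V:=\sigma_J^2\|T\|^2+\sigma_a^2\|\mathbf t\|^2.\tag{3}
$$

Claims (I) and (II) are [9, Thm. 4.1], whose hypothesis of large width denotes this limit. The proof is in Appx. A.

**Independence needs no separate argument.** The length $q_L(\eta,t)$ concentrates at $\sigma_J^2\|\eta\|^2+\sigma_a^2t^2$. This expression has no cross terms, so the limiting characteristic function factorizes.

## 5 Analysis of finite width

The results in this section are not needed for Thm. 4.1. Their proofs are in Appx. B.

### 5.1 Growing dimensions

Take a fixed number of entries with positive variance, and divide each by $\sigma_J$ or $\sigma_a$ as appropriate. By (3), they converge to independent standard Gaussians whenever $L/N\to0$, however $d$, $K$, and $x$ vary with $N$. We can also control all entries at once.

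**Proposition 5.1 (Total variation).** *Under the hypotheses of Thm. 4.1,*

$$
d_{\rm TV}\bigl((J(x),a(x)),(J^\ast,a^\ast)\bigr)\le\tfrac32(d+1)\sqrt{K\delta}.
$$

### 5.2 Necessity of the hypotheses

Neither the passage to the limit nor the condition on $x$ can be removed from Thm. 4.1.

**Proposition 5.2 (Finite width and the zero input).**

*(a) Under the hypotheses of Thm. 4.1, a vanilla network with $\omega>0$ satisfies*

$$
\frac{\mathbb E[J(x)_{ij}^4]}{3\,\mathbb E[J(x)_{ij}^2]^2}=\Bigl(1+\frac2N\Bigr)\Bigl(1+\frac\kappa N\Bigr)^L,\qquad
\kappa:=\frac{3(u^4+v^4)}{2\alpha^2}-1\in[2,5].
$$

*Thus, $J(x)_{ij}$ is not Gaussian at any finite width.*

*(b) If $x=0$ and $\sigma_b=0$, the conclusions of Thm. 4.1 hold with $\alpha$ replaced by $u^2$, including in $\omega$.*

For a vanilla ReLU network, the variance of the slope in (b) is $2^L$ times the variance at any other input.

## 6 Limitations

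Like the original theorem, Thm. 4.1 concerns Gaussian parameters and one input chosen independently of them. It does not control a maximum over inputs or a trained network. We make no claim about the later results of [9] that involve such quantities. We also do not claim that the dependence on $d$ and $K$ in Prop. 5.1 is optimal.

## 7 Conclusions

We derived the joint Gaussian law of the slope and bias from the squared length of one probe. A reflection handles the gates, a two-moment recursion handles the depth, and the output layer supplies the Gaussianity. Shortcuts add one variance calculation, and the error bound comes from the same steps.

## A Derivation of Thm. 4.1

We assume the hypotheses of Thm. 4.1. Let $\mathcal F_l$ be the $\sigma$-field generated by $P^{\rm in}$ and the parameters of layers $1,\dots,l$. It determines $x^{(l)}$ and $y^{(l)}$.

### A.1 Preliminary

For $C\ge1$, say that a random variable $X\ge0$ has *spread at most $C$* if $\mathbb E[X^2]\le C\,\mathbb E[X]^2<\infty$. The following two rules also hold conditionally.

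- **(S1)** A nonnegative linear combination of variables with spread at most $C$ has spread at most $C$. This is the triangle inequality in $L^2$, so the variables may be dependent or constant.
- **(S2)** If $X$ has spread at most $C$ given $\mathcal F$, and $\mathbb E[X\mid\mathcal F]$ has spread at most $C'$, then $X$ has spread at most $CC'$. This is the tower property.

**Lemma A.1 (Reflection).** *Let $(h,z)$ be a centered, jointly Gaussian pair with $\operatorname{Var}z=\tau$ and $\mathbb P[h=0,\ z\ne0]=0$. Then $X:=(\phi'(h)z)^2$ satisfies*

$$
\mathbb E[X]=\alpha\tau,\qquad \mathbb E[X^2]=\tfrac32(u^4+v^4)\tau^2\le6(\alpha\tau)^2 .
$$

*Proof.* The pairs $(h,z)$ and $(-h,-z)$ have the same law. When $h\ne0$, the values $\phi'(h)$ and $\phi'(-h)$ are $u$ and $v$ in some order. Hence, for $m=2,4$,

$$
2\,\mathbb E[\phi'(h)^mz^m]=\mathbb E\bigl[(\phi'(h)^m+\phi'(-h)^m)z^m\bigr]=(u^m+v^m)\,\mathbb E[z^m].
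$$

Now use $\mathbb E[z^2]=\tau$, $\mathbb E[z^4]=3\tau^2$, and $u^4+v^4\le4\alpha^2$. ∎

The next lemma checks the condition at $h=0$. It is immediate unless the network has no biases.

**Lemma A.2.** *For every $(\eta,t)$, $l$, and $i$, we have $\mathbb P[h_i^{(l)}=0,\ z_i^{(l)}\ne0]=0$.*

*Proof.* All statements below hold almost surely. Given $\mathcal F_{l-1}$, the variable $h_i^{(l)}$ is Gaussian with variance $\sigma_w^2\|x^{(l-1)}\|^2/N+\sigma_b^2$. This settles the case $\sigma_b>0$. If $\sigma_b=\sigma_w=0$, then $z^{(l)}=0$.

Suppose that $\sigma_b=0<\sigma_w$. Then $h^{(l)}$ has a zero entry only if $x^{(l-1)}=0$, and $z^{(l)}=W^{(l)}y^{(l-1)}$. It suffices to show that $x^{(l)}=0$ implies $y^{(l)}=0$ for each $l\ge0$. This is vacuous for $l=0$, because $x\ne0$.

- In a residual network, given $\mathcal F_{l-1}$ and $W^{(l)}$, the vector $x^{(l)}$ either equals $x^{(l-1)}$ or has a density. Thus, it never vanishes.
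- In a vanilla network, suppose that $x^{(l)}=D^{(l)}h^{(l)}=0$. If $x^{(l-1)}=0$, then $z^{(l)}=0$ by induction. Otherwise, $h^{(l)}$ has no zero entry, so $D^{(l)}=0$. In both cases, $y^{(l)}=D^{(l)}z^{(l)}=0$. ∎

### A.2 Main derivation

**Lemma A.3 (Length of the probe).** *For every $(\eta,t)$, the variable $q_L(\eta,t)$ has mean $\sigma_J^2\|\eta\|^2+\sigma_a^2t^2$ and spread at most $1+\delta$.*

*Proof.* The variable $q_0$ is distributed as $(\|\eta\|^2/d)\chi_N^2/N$. It has mean $\|\eta\|^2/d$ and spread at most $1+2/N\le e^{2/N}$.

Condition on $\mathcal F_{l-1}$. The pairs $(h_i^{(l)},z_i^{(l)})$, $1\le i\le N$, are then i.i.d., centered, and jointly Gaussian, and $z_i^{(l)}$ has variance $\tau:=\sigma_w^2q_{l-1}+\sigma_b^2t^2$. By Lemmas A.1 and A.2, the average

$$
r:=\frac1N\sum_{i=1}^N\bigl(\phi'(h_i^{(l)})z_i^{(l)}\bigr)^2
$$

has mean $\alpha\tau$ and variance at most $5(\alpha\tau)^2/N$. Its spread is thus at most $1+5/N$.

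In a vanilla network, $q_l=r$. In a residual network, condition also on $W^{(l)}$ and $b^{(l)}$. Then $y^{(l)}\sim\mathcal N(y^{(l-1)},rI)$, so $q_l$ has mean $q_{l-1}+r$ and variance $(4q_{l-1}r+2r^2)/N$. Under this conditioning, its spread is at most $1+2/N$.

By (S1) and (S2), in both architectures $q_l$ has spread at most $(1+2/N)(1+5/N)\le e^{7/N}$ given $\mathcal F_{l-1}$. Moreover,

$$
\mathbb E[q_l\mid\mathcal F_{l-1}]=\omega\,q_{l-1}+\alpha\sigma_b^2t^2.\tag{4}
$$

Iterating (4) gives the stated mean. By (S1), any bound on the spread of $q_{l-1}$ also holds for the right side of (4). By (S2) and induction, $q_l$ has spread at most $e^{(7l+2)/N}$. ∎

**Proof of Theorem 4.1.** Let $\eta_1,\dots,\eta_K$ be the rows of $T$, and let $t_1,\dots,t_K$ be the entries of $\mathbf t$. By (2),

$$
S:=\langle T,J(x)\rangle+\langle\mathbf t,a(x)\rangle=\sum_{k=1}^K\bigl\langle P^{\rm out}_{k\cdot},\ y^{(L)}(\eta_k,t_k)\bigr\rangle .
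$$

The rows of $P^{\rm out}$ are independent $\mathcal N(0,I/N)$ vectors, independent of $\mathcal F_L$. Given $\mathcal F_L$, the sum $S$ is therefore a centered Gaussian with variance $Q:=\sum_kq_L(\eta_k,t_k)$. Hence, $\mathbb E[e^{\mathrm iS}]=\mathbb E[e^{-Q/2}]$.

By Lemma A.3 and (S1), $\mathbb E[Q]=V$ and $\operatorname{Var}Q\le\delta V^2$. The second derivative of $s\mapsto e^{-s/2}$ lies in $[0,1/4]$ for $s\ge0$. Taylor's formula at $V$ gives

$$
\bigl|\mathbb E[e^{-Q/2}]-e^{-V/2}\bigr|\le\tfrac18\operatorname{Var}Q\le\tfrac18\delta V^2,
$$

which is (3). As a function of $(T,\mathbf t)$, $e^{-V/2}$ is the characteristic function of the law in (I) and (II). Since $\delta\to0$ as $N\to\infty$, and pointwise convergence of characteristic functions to that of a given law implies convergence in distribution (Lévy's continuity theorem), the proof is complete. ∎

## B Derivation of the propositions in Sec. 5

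### B.1 Derivation of Prop. 5.1

We use the following upper bound from [2, Thm. 1.1]. For a positive definite matrix $C$,

$$
d_{\rm TV}(\mathcal N(0,C),\mathcal N(0,I))\le\tfrac32\|C-I\|.\tag{5}
$$

It also holds for a singular covariance matrix $C$, because then $\|C-I\|\ge1$.

*Proof.* The probe is linear in $(\eta,t)$. Let $Y\in\mathbb R^{N\times(d+1)}$ be the matrix of the map $(\eta,t)\mapsto y^{(L)}$. It is determined by $\mathcal F_L$, and $[J(x)\ \ a(x)]=P^{\rm out}Y$.

By Lemma A.3, a column whose limiting variance is zero vanishes almost surely, so we discard it. If no column remains, the claim is trivial. Otherwise, divide each of the remaining $n\le d+1$ columns by its limiting standard deviation. Applying these operations to both laws preserves their total variation distance.

For the rescaled $Y$, let $G:=Y^\top Y/N$. Lemma A.3 gives $\mathbb E[(\theta^\top G\theta-1)^2]\le\delta$ for every unit vector $\theta$. For $i\ne j$ and $\theta_\pm:=(e_i\pm e_j)/\sqrt2$,

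$$
G_{ij}=\tfrac12\bigl[(\theta_+^\top G\theta_+-1)-(\theta_-^\top G\theta_--1)\bigr].
$$

Thus, every entry of $G-I$ has second moment at most $\delta$, and $\mathbb E\|G-I\|\le n\sqrt\delta$. Given $\mathcal F_L$, the $K$ rows of $P^{\rm out}Y$ are i.i.d. $\mathcal N(0,G)$. Apply (5) to $C=I_K\otimes G$, for which $\|C-I\|=\sqrt K\,\|G-I\|$, and take expectations. ∎

### B.2 Derivation of Prop. 5.2

*Proof.* **(a)** Take $(\eta,t)=(e_j,0)$. Given $\mathcal F_L$, we have $J(x)_{ij}\sim\mathcal N(0,q_L)$, so the ratio equals $\mathbb E[q_L^2]/\mathbb E[q_L]^2$. The exact moments in Lemma A.1 give

$$
\mathbb E[q_l^2\mid\mathcal F_{l-1}]=(1+\kappa/N)\,\omega^2q_{l-1}^2 .
$$

Combining this with $\mathbb E[q_0^2]=(1+2/N)/d^2$ and $\mathbb E[q_L]=\omega^L/d$ proves the formula. The range of $\kappa$ follows from $2\alpha^2\le u^4+v^4\le4\alpha^2$.

**(b)** All pre-activations vanish, so $D^{(l)}=uI$ for every $l$. The pair $(J(0),a(0))$ is therefore the slope and bias, at any nonzero input, of the network with the same parameters and the activation $z\mapsto uz$. Apply Thm. 4.1 to that network. ∎
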